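# Mallows Models for Rankings with Ties: A Computational Threshold at Tie Penalty 1/2

Claude

*Autonomous unpublished manuscript*

## Abstract

The top-$k$ Mallows model uses a Kendall distance that charges a penalty $p$ for a pair tied in one ranking and ordered in the other. We study this model when the center and the samples have arbitrary prescribed bucket sizes, and show that its complexity changes exactly at $p=1/2$. For $0\le p\le 1/2$, approximate sampling and deterministic approximation of the normalizing constant take polynomial time for each fixed decay parameter, and quasi-polynomial time for all decay parameters. For every rational $p>1/2$ and every fixed decay parameter, neither task has a polynomial-time algorithm unless $\mathrm{NP}=\mathrm{RP}$, and even finding a most likely ranking is NP-hard. In the hard instances, the center and the samples have different bucket sizes.

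## 1 Introduction

People often rank by sorting objects into tiers. A committee selects a few talks and many posters, a manager assigns a fixed number of each grade, and a survey respondent places statements in piles of given sizes. The result is a ranking with ties. A top-$k$ list is the special case with $k$ tiers of size one followed by one large tier.

For permutations, the Mallows model is easy to use: it has an explicit normalizing constant and can be sampled by repeated insertion [7]. Chierichetti, Dasgupta, Haddadan, Kumar, and Lattanzi [5] argued that ties should be modeled directly, without a hidden total order. They defined a Mallows model on top-$k$ lists through the Kendall distance $K^{(p)}$ with tie penalty $p$, and gave samplers for it. They also proposed centers with further classes of tied items, and centers of a different form from the samples.

This raises the question of how far efficient algorithms extend once ties are allowed anywhere. The models themselves are old, going back to Critchlow [6], and several penalties are in use. The value $p=0$ counts discordant pairs. For fixed bucket sizes, $p=1/4$ is equivalent to Kendall's count of concordant minus discordant pairs. The value $p=1/2$ gives the Kemeny–Snell distance [13] and, for equal bucket sizes, Critchlow's Kendall distance. The value $p=1$ is common in rank aggregation [2].

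**Our contributions.** We show that the choice of $p$ decides whether the model is tractable. Let $n$ be the number of items, $\beta>0$ the decay parameter, and $\delta$ the permitted error. The bucket sizes of the center and of the samples are part of the input.

- For $p\in[0,1/2]$, we sample from the model and deterministically approximate its normalizing constant in time $(n/\delta)^{O(1+1/\beta)}$ (Theorem 3). This also holds when the bucket sizes of the samples are left free.
- For $p\in[0,1/2]$ and prescribed bucket sizes, we solve both problems in time $\exp(O(\log^4(n/\delta)))$, however small $\beta$ is (Theorem 5).
- For every rational $p>1/2$, it is NP-hard to find a ranking with prescribed bucket sizes that is closest to a *single* given ranking, even within additive error $n^{2-\epsilon}$ (Theorem 9). Sampling and approximate normalization are therefore hard at every fixed $\beta$ (Corollary 10).

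The triangle inequality for $K^{(p)}$ requires $p\ge1/2$ [8]. So the Kemeny–Snell distance is the only metric in this family on the tractable side of the threshold.

These results concern general bucket sizes. For short top-$k$ lists, the earlier samplers are faster than ours and allow every $p$.

**Related work.** The closest papers are [5, 11, 17]. For top-$k$ lists, [5] gives a Markov chain and an exact sampler with running time $O(k^24^k+k^2\log n)$. Haddadan and Ahmadian [11] improve the latter to $O(k2^k+k^2\log n)$ and allow item weights. The Kendall version of the Clustered Mallows Model of Piancastelli and Friel [17] is the case $p=1/2$ with equal bucket sizes. They treat its normalizing constant as intractable and sample with a Metropolis chain. We know of no earlier subexponential guarantee or hardness result for these models with arbitrary bucket sizes. Marginals of the permutation model, as in [14], are different distributions.

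Romano et al. [18] give heuristics and integer programs for consensus rankings with prescribed bucket sizes. Related hardness results use several input rankings, as in Kemeny aggregation with three voters [16], or a general partial order [3]. Our instances are just two lists of bucket sizes.

Our first algorithm follows the plan of Braverman and Mossel [4]: bound displacements, then use a dynamic program. Ties require a different notion of displacement. The second adapts the interpolation method and zero-freeness induction of Barvinok and Soberón [1], and uses the locality of logarithmic Taylor coefficients, as in [15]. The reduction lets flows cross by giving them distinct capacities, a device also used in [12].

## 2 Preliminaries

A *shape* is a sequence of positive integers with sum $n\ge2$. A *ranking* of shape $\mu=(\mu_1,\dots,\mu_s)$ is an ordered partition of $[n]$ into buckets of these sizes. Fix a center $\tau^*$ of shape $\lambda=(\lambda_1,\dots,\lambda_r)$, and label the items so that its buckets are consecutive intervals.

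Given $\tau$ of shape $\mu$, an item lies in *row* $i$ and *column* $j$ if it is in bucket $i$ of $\tau^*$ and bucket $j$ of $\tau$. The *table* $N$ counts the items in each cell $(i,j)$. Two items in cells $(i,j)$ and $(i',j')$ are *inverted* if $(i-i')(j-j')<0$. Their *penalty* is $1$ if they are inverted, $p$ if exactly one of $i=i'$ and $j=j'$ holds, and $0$ otherwise. The sum of all penalties is

$$K^{(p)}(\tau^*,\tau)=\operatorname{inv}(N)+\frac p2\Big(\sum_i\lambda_i^2-\sum_{i,j}N_{ij}^2\Big)+\frac p2\Big(\sum_j\mu_j^2-\sum_{i,j}N_{ij}^2\Big),\tag{1}$$

where $\operatorname{inv}(N)=\sum_{i<i',\,j>j'}N_{ij}N_{i'j'}$. We abbreviate this distance to $K$.

The *top-$k$ convention* of [5, 9] ignores items that are in the last bucket of both rankings. It subtracts $pN_{rs}(\lambda_r+\mu_s-2N_{rs})$ from (1). All our theorems hold with or without this correction.

The model $\mathcal M$ gives each ranking of shape $\mu$ the probability

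$$\Pr[\tau]=\frac1Z\exp\big(-\beta K^{(p)}(\tau^*,\tau)\big).$$

The model of [5] is the case $\lambda=\mu=(1,\dots,1,n-k)$ under the top-$k$ convention.

For $\delta\in(0,1/2)$, to *solve $\mathcal M$ to accuracy $\delta$* means to compute $Z$ deterministically within a factor $1\pm\delta$, and to draw a ranking within total variation distance $\delta$ of $\mathcal M$. Running times count arithmetic operations and exponentials. Proofs appear in the supplementary material.

## 3 Efficient sampling

Throughout this section $0\le p\le1/2$. Divide the positions $1,\dots,n$ into consecutive columns of sizes $\mu_j$. Each ranking arises from the same number of bijections $\pi$ from items to positions. We may therefore work with bijections, weighted by $e^{-\beta K(\pi)}$.

### 3.1 The structure of a typical sample

The restriction on $p$ ensures that undoing an inversion is always beneficial.

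**Lemma 1.** *Let two items lie in cells $(i,j')$ and $(i',j)$, with $i<i'$ and $j<j'$. Exchanging their positions does not increase their total penalty with any third item. It lowers the sum of all penalties by at least $(1-2p)R+2pR'$. Here $R$ counts the items of row $i$ in columns $j+1,\dots,j'$ before the exchange, and $R'$ counts the items of row $i'$ in those columns after it.*

At $p=1/2$, an item can pass a large cell at almost no cost. We therefore measure displacement in a way that caps the contribution of each bucket. The *row spread* of a set $S$ of items is

$$\sum_i\min\{\beta\,|S\cap\text{row }i|,\,1\},$$

and its *column spread* is defined likewise. Both are monotone and subadditive. Let $I^+(x)$ and $I^-(x)$ be the items inverted with $x$ that lie in earlier and later rows, respectively. Put

$$T=1+3\ln(4n^2/\delta),\qquad U=\lceil(6/\beta)\ln(n/\delta)\rceil.$$

**Lemma 2.** *With probability at least $1-2\delta$, the following hold.*

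*(i) Among the items outside the last row, every $I^+(x)$ and $I^-(x)$ has row spread below $T$.*

*(ii) Among the items outside the last column, every $I^+(x)$ and $I^-(x)$ has column spread below $T$.*

*(iii) For all $i,j$, one of the regions $\{\text{row}\le i,\ \text{column}>j\}$ and $\{\text{row}>i,\ \text{column}\le j\}$ has fewer than $U$ items outside the last row.*

Call such a sample *typical*. Cut its columns at any point and ignore the last row. Take an item $x'$ after the cut from the earliest possible row, and an item $x$ before the cut from the latest possible row. Every item in a row after that of $x'$ and before that of $x$ belongs to $I^+(x)\cup I^-(x')$. Hence

$$\text{the items in these intermediate rows have row spread below }2T.\tag{2}$$

### 3.2 Fixed decay: a dynamic program

A cut is described by the number of items of each row that precede it. Lemma 2 shows that typical samples use few such vectors, so we can sum over them one column at a time.

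**Theorem 3.** *For $p\in[0,1/2]$, all $\beta>0$, and all shapes $\lambda,\mu$, the model can be solved to accuracy $\delta$ in time $(n/\delta)^{O(1+1/\beta)}$. The same holds for the model with weights $e^{-\beta K}$ on the rankings of all shapes.*

### 3.3 Arbitrary decay: grouping and interpolation

When $\beta$ is small, a cut can involve many rows. We merge small rows, and small columns, into groups of $O(1/\beta)$ items. Each cut then involves only $O(\log(n/\delta))$ groups. Once the counts between groups are fixed, the remaining interactions are weak enough for the next lemma.

Consider variables divided into groups, each with a set of values of the same size. An *assignment* maps each group bijectively to its values.

**Lemma 4.** *Let each $h_\alpha$ be a complex function of at most four variables, with $|h_\alpha|\le\eta$. Suppose each variable occurs in at most $\Delta$ functions and $\eta\Delta\le1/32$. Then for every injective partial assignment $\xi$,*

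$$Z_\xi:=\sum_{\omega\text{ extending }\xi}\exp\Big(\sum_\alpha h_\alpha(\omega)\Big)\ne0.$$

The logarithm of the remaining weight thus has a rapidly converging Taylor series. Its terms involve only nearby groups, so a dynamic program can include them.

**Theorem 5.** *For $p\in[0,1/2]$, all $\beta>0$, and all shapes $\lambda,\mu$, the model can be solved to accuracy $\delta$ in time $\exp(O(\log^4(n/\delta)))$. The implied constant is absolute.*

## 4 Hardness

Now fix a rational $p>1/2$ and put $\theta=2p-1$.

To see what changes, take $\lambda=(1,H)$ and $\mu=(H,1)$ in (1). Keeping the items in order splits the large bucket and costs $2p(H-1)$. Moving the first item to the end keeps the bucket intact and costs $H$. For large $H$, the second choice is better. We use many such large buckets to encode a flow network.

### 4.1 A flow problem

A *queue network* has nodes $1,\dots,\nu$ and numbered arcs $g$ with tails $t(g)$ and heads $h(g)>t(g)$. Both $t$ and $h$ are nondecreasing in $g$. Arcs have positive integer capacities $d_g$, and nodes have integer supplies $\sigma_v$. Let $\alpha_v$ be the total capacity entering $v$. A *flow* consists of reals $x_g,u_v\ge0$ satisfying

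$$u_v+\sum_{h(g)=v}x_g=\alpha_v,\qquad u_v+\sum_{t(g)=v}x_g=\alpha_v+\sigma_v.\tag{3}$$

Some nodes are designated *relays*. A relay has supply zero, one incoming arc, and one outgoing arc of the same capacity. The other nodes are *main* nodes. Define

$$\Psi=(3p-1)\sum_gx_g(d_g-x_g)+p\sum_{v\text{ relay}}u_v(\alpha_v-u_v)-p\sum_{v\text{ main}}u_v^2.$$

**Lemma 6.** *For queue networks that admit a flow and have polynomially bounded data, it is NP-hard to distinguish these cases: some integer flow has $\Psi\le0$; every real flow has $\Psi\ge1$.*

### 4.2 From flows to rankings

We allow tables to have nonnegative real entries. With the row and column sums fixed, (1) differs by a constant from

$$E(N)=\operatorname{inv}(N)-p\sum_{i,j}N_{ij}^2.$$

A family of *walls* is a sequence of cells $(A_g,C_g)$, strictly increasing in both coordinates, such that row $A_g$ and column $C_g$ have the same sum $H_g$. We use the following notation.

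- $X$ is $N$ with the wall cells set to zero.
- $x_g=H_g-N_{A_gC_g}$ is the mass of $X$ in row $A_g$, and also in column $C_g$.
- $F_g$ is the total of the row sums before $A_g$ minus the total of the column sums before $C_g$. The wall sizes cancel in this difference.
- $Y_g$ is the mass of $X$ in $\{\text{row}\ge A_g,\ \text{column}\le C_g\}$ plus its mass in $\{\text{row}>A_g,\ \text{column}<C_g\}$.

**Lemma 7.** *Every table satisfies*

$$E(N)=\sum_g(H_gF_g-pH_g^2)+\sum_gH_g(\theta x_g+Y_g)+G(X),$$

*where $G(X)=E(X)+\sum_g\big((1-p)x_g^2-x_g(F_g+Y_g)\big)$.*

Since $\theta>0$, the wall sizes act as positive prices on the mass outside the walls. High prices enforce constraints exactly. Declare some non-wall cells *forbidden* and some others *bad*. A table is *permitted* if it vanishes on the forbidden cells.

**Lemma 8.** *There is a constant $c=c(p)$ with the following property. Suppose there are at most $B$ rows and columns in total, and all $H_g$ lie in $[H,BH]$, where $H\ge cB^6$. Suppose also that:*

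*(i) some permitted table $N^\circ$ vanishes on the bad cells and has mass at most $B$ outside the wall cells;*

*(ii) on permitted tables, $\sum_gH_g(\theta x_g+Y_g)=\mathrm{const}+\sum_e\gamma_eX_e$, where $\gamma_e\ge H/B$ on bad cells and $|\gamma_e|\le B$ elsewhere.*

*Then every minimizer of $E$ among permitted tables vanishes on the bad cells.*

We apply this lemma twice. One family of walls represents the arcs of the network, with the help of forbidden cells. A second family makes it unnecessary to forbid them.

**Theorem 9.** *Fix a rational $p>1/2$ and $\epsilon>0$. Given shapes $\lambda,\mu$ in unary and a number $K^*$, it is NP-hard to distinguish these cases: some ranking of shape $\mu$ is within distance $K^*$ of the center; every such ranking is at distance more than $K^*+n^{2-\epsilon}$.*

In contrast, for $p\le1/2$, Lemma 1 shows that (1) is minimized by cutting the order $1,\dots,n$ into buckets.

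**Corollary 10.** *Fix a rational $p>1/2$, $\beta>0$, and $\epsilon>0$. Approximating $Z$ within a factor $\exp(n^{2-\epsilon})$ is NP-hard. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm samples within total variation distance $1/3$ of $\mathcal M$ for all $\lambda,\mu$.*

## 5 Conclusions

For general bucket sizes and fixed decay, the Mallows model with ties can be sampled in polynomial time when $p\le1/2$ and is hard to sample for every rational $p>1/2$. Two questions remain. We do not know whether the time in Theorem 5 can be made polynomial uniformly in $\beta$. We also do not know the complexity for $p>1/2$ under the additional restriction $\lambda=\mu$.

---

# Supplementary material

## A Proofs for Section 3.1

### A.1 Proof of Lemma 1

*Proof.* Fix a third item. The penalty of a cell with it depends on whether the cell's row, and its column, is earlier, equal, or later. The values form the matrix

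$$\begin{pmatrix}0&p&1\\p&0&p\\1&p&0\end{pmatrix}.$$

In each contiguous $2\times2$ block, the antidiagonal sum exceeds the diagonal sum by $2p$ or $1-2p$. The decrease caused by the exchange is a sum of such quantities, so it is nonnegative.

The exchanged pair itself contributes a decrease of $1$. So does a third item in row $i$ or $i'$ and a column strictly between $j$ and $j'$. A third item in cell $(i,j')$ contributes $1-2p$, and one in $(i',j')$ contributes $2p$. The total is at least

$$1+(1-2p)(R-1)+2p(R'-1)=(1-2p)R+2pR'.\qquad\square$$

### A.2 Proof of Lemma 2

*Proof.* For (i) and (iii) we move only items outside the last row, and for (ii) only items outside the last column. Thus $N_{rs}$ never changes, and the top-$k$ correction has no effect.

*Parts (i) and (ii).* Fix an item $x$ outside the last row and a position $z$. Call an item *late* if its column comes after that of $z$, and let $m_i$ count the late items of row $i$. The *rank* of a late item is the number of late items of its row in its own or an earlier column. Let

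$$\mathcal B=\Big\{\pi:\ \pi(x)=z,\ \sum_{i<\operatorname{row}(x)}\min\{\beta m_i,1\}\ge T\Big\}.$$

For $\pi\in\mathcal B$, list the late items in rows before that of $x$ as $a_1<\dots<a_m$, and put $a_{m+1}=x$. Exchange the positions of $a_l$ and $a_{l+1}$ for $l=m,\dots,1$, and call the result $\pi'$. Then $\pi'(a_1)=z$ and $\pi'(a_{l+1})=\pi(a_l)$. The map $\pi\mapsto\pi'$ is injective: in $\pi'$, the item at $z$ is $a_1$, and the late items in rows before that of $x$ are $a_2,\dots,a_m$.

Let $S(\pi)$ sum the rank of the largest-numbered late item over the rows before that of $x$. Let $S'(\pi')$ sum the rank of the smallest-numbered late item over the rows strictly between those of $x$ and of the item at $z$. Rows without late items contribute zero.

An exchange within a row leaves $K$ unchanged. Consider an exchange with $a_l$ in row $i$ and $a_{l+1}$ in row $i'>i$. Before it, row $i$ is as in $\pi$. After it, row $i'$ is as in $\pi'$. So in Lemma 1, $R$ is the rank of $a_l$ in $\pi$ and $R'$ is the rank of $a_{l+1}$ in $\pi'$. Summing gives $K(\pi)-K(\pi')\ge(1-2p)S(\pi)+2pS'(\pi')$, and therefore

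$$\sum_{\pi\in\mathcal B}\Pr[\pi]\,e^{(1-2p)\beta S(\pi)}\le\sum_{\pi'\in\mathcal B'}\Pr[\pi']\,e^{-2p\beta S'(\pi')}.\tag{4}$$

Here $\mathcal B'$ is the event that the item at $z$ lies in a row before that of $x$, and the rows strictly between have $\sum\min\{\beta m_i,1\}\ge T-1$. It contains the image of $\mathcal B$, because the map preserves $m_i$ in those rows.

On each side of (4), average over independent uniform permutations of the late items within each row occurring in $S$ or $S'$. This preserves the probabilities and the respective event. The ranks $R_i$ become independent, and each stochastically dominates a uniform element of $[m_i]$.

Since $\mathbb E R_i\ge m_i/2$, Jensen's inequality bounds the left side below by $e^{(1-2p)T/2}\Pr[\mathcal B]$. For the right side,

$$\mathbb E\,e^{-\beta R_i}\le\frac{1-e^{-\beta m_i}}{\beta m_i}\le e^{-\min\{\beta m_i,1\}/3}.$$

The last step holds because $\ln((1-e^{-t})/t)$ is convex and decreasing, tends to $0$ at $0$, and is below $-1/3$ at $1$. As $2p\le1$, we have $\mathbb E\,e^{-2p\beta R_i}\le(\mathbb E\,e^{-\beta R_i})^{2p}$. The right side is thus at most $e^{-2p(T-1)/3}$, and

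$$\Pr[\mathcal B]\le e^{-(T-1)/3}=\delta/(4n^2).$$

Reversing both orders gives the same bound for $I^-(x)$. Interchanging items and positions gives the two bounds for column spread. A union bound over $x$, $z$, and the four cases shows that (i) or (ii) fails with probability at most $\delta$.

*Part (iii).* If (iii) fails, use a fixed rule to choose two offending regions and $U$ items outside the last row from each. Reassign the positions of these $2U$ items in increasing order of their labels.

This sorting can be done by exchanges that either preserve the table or are covered by Lemma 1. So the total penalty between chosen and unchosen items does not increase. Among the chosen items, the penalty was at least $U^2$. Afterwards there are no inversions among them, and no penalties between the two sets of $U$ items. Their penalty is then at most $2p\binom U2\le U^2/2$.

Each result has at most $\binom n{2U}(2U)!\le n^{2U}$ preimages. The failure probability is therefore at most $n^{2U}e^{-\beta U^2/2}\le\delta$. $\square$

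## B Proofs for Sections 3.2 and 3.3

We obtain error $O(\delta)$ below. Rescaling $\delta$ gives the stated accuracy.

### B.1 Proof of Theorem 3

*Proof.* A *state* is an integer vector $y$ with $0\le y_i\le\lambda_i$, counting the items of each row before a cut. A table corresponds to a chain of states from $0$ to $\lambda$, whose increments are its columns. Give the step from $y$ to $y'=y+a$ the weight

$$\frac1{\prod_ia_i!}\exp\Big(-\beta\Big[\sum_{i<i'}(\lambda_i-y'_i)a_{i'}+p\sum_{i<i'}a_ia_{i'}+p\sum_ia_i(\lambda_i-y'_i)\Big]\Big).$$

The bracket counts the penalties within the new column and between it and all later columns. Under the top-$k$ convention, include the correction in the last step. There are $\prod_i\lambda_i!/\prod_{i,j}N_{ij}!$ rankings with table $N$. Hence $Z$ is $\prod_i\lambda_i!$ times the total weight of the chains with increment sizes $\mu_1,\dots,\mu_s$.

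Let $D=\lceil\max\{U,2T,2T/\beta\}\rceil$, and consider a state of a typical sample. Put $m=\sum_{i<r}y_i$. If $m=0$, the state is determined by $y_r$. Otherwise let $i^*$ be the row containing item $m$. Then

$$\sum_{i<i^*}(\lambda_i-y_i)\le\sum_{i^*\le i<r}y_i,\qquad \sum_{i^*<i<r}y_i\le\sum_{i\le i^*}(\lambda_i-y_i).$$

By Lemma 2(iii), both left sides are below $U$. If either left side has a nonzero term, so does the corresponding right side. Each row has spread at least $\min\{\beta,1\}$, so (2) places every nonzero term on the left within $D+1$ rows of $i^*$.

These terms, together with $m$ and $y_r$, determine $y$. All states of typical samples therefore lie in an explicit set of size at most

$$(n+1)^2\binom{2D+1}{D}^2=(n/\delta)^{O(1+1/\beta)}.$$

A dynamic program sums over the chains in this set, losing at most a $2\delta$ fraction of $Z$. To sample, draw such a chain in proportion to its weight. Then distribute the items of each row uniformly, subject to the resulting table.

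Neither the set of states nor the step weights depend on $\mu$. The model on all shapes is a mixture of the models on fixed shapes. For it, use the same program with arbitrary nonzero increments. $\square$

### B.2 Proof of Lemma 4

*Proof.* We adapt the induction of [1]. Nonzero complex numbers with pairwise angles at most $\pi/3$ satisfy

$$\Big|\sum z_k\Big|\ge\frac{\sqrt3}2\sum|z_k|,\tag{5}$$

as one sees by projecting onto the bisector of the sector containing them.

We induct on the number of unassigned variables, simultaneously for all families $(h_\alpha)$ satisfying the hypotheses. The claim is that $Z_\xi\ne0$ and that, for unassigned variables $u,v$ and unused values $a,a'$ of one group:

(a) $Z_{\xi,u\to a}$ and $Z_{\xi,u\to a'}$ form an angle at most $\pi/3$;

(b) $Z_{\xi,u\to a}$ and $Z_{\xi,v\to a}$ form an angle at most $\pi/3$.

The claim is clear for complete assignments. Assume it whenever fewer variables are unassigned than in $\xi$.

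Let $\xi'$ properly extend $\xi$, and let $\psi$ depend on at most four variables. Expand $Z_{\xi'}$ over those variables one at a time, using (a) and (5). Since $(\sqrt3/2)^4>1/2$,

$$\Big|\sum_{\omega\text{ extending }\xi'}\psi(\omega)e^{\sum_\alpha h_\alpha(\omega)}\Big|\le2\|\psi\|_\infty|Z_{\xi'}|.\tag{6}$$

Now take $u\ne v$ and $a\ne a'$. Put $\xi_1=(\xi,u\to a,v\to a')$ and $\xi_2=(\xi,u\to a',v\to a)$. Let $\tilde h_\alpha$ be $h_\alpha$ with the arguments $u,v$ fixed to $a',a$. Then $Z_{\xi_2}(h)=Z_{\xi_1}(\tilde h)$.

For $t\in[0,1]$, the family $(1-t)h+t\tilde h$ satisfies the hypotheses, so its $Z_{\xi_1}$ is nonzero. At most $2\Delta$ functions change, each by at most $2\eta$. By (6), the derivative of $\ln Z_{\xi_1}$ in $t$ has modulus at most $8\Delta\eta\le1/4$. Therefore

$$|Z_{\xi_2}-Z_{\xi_1}|\le(e^{1/4}-1)|Z_{\xi_1}|\le0.29\,|Z_{\xi_1}|.\tag{7}$$

Sum (7) over the unassigned $v\ne u$ in the group. By (b) for $(\xi,u\to a)$ and (5),

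$$|Z_{\xi,u\to a'}-Z_{\xi,u\to a}|\le0.34\,|Z_{\xi,u\to a}|,$$

which proves (a). Summing (7) over the unused $a'\ne a$ instead, and using (a) for $(\xi,u\to a)$, proves (b). Finally, $Z_\xi=\sum_aZ_{\xi,u\to a}\ne0$ by (5). $\square$

### B.3 Proof of Theorem 5

*Proof.* *Groups.* Put $b=1/(64\beta)$. Start with each row as a group. Leaving the last row alone, merge adjacent groups with at most $b$ items in total until no such pair remains. Do the same for the columns. A group is *composite* if it contains more than one row or column, in which case it has at most $b$ items.

Let $M_{IJ}$ count the items in row group $I$ and column group $J$. Write $\bar\lambda_I$ and $\bar\mu_J$ for the group sizes, and $y^J$ for the sum of the first $J$ columns of $M$. Put $w=\lceil128(2T+1)\rceil+3$. Call $M$ *narrow* if:

(a) for each $J$, ignoring the last row, there is a window of at most $w$ consecutive row groups with $y^J_I=\bar\lambda_I$ before it and $y^J_I=0$ after it;

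(b) ignoring the last column, the nonzero entries of each composite row group lie within $w$ consecutive column groups.

Typical samples have narrow tables. Two adjacent groups other than the last have more than $b$ items, and hence spread at least $1/64$. So (2) implies (a).

For (b), take items $x,x'$ of a composite row group, in columns $j<j'<s$. Each item in a column strictly between belongs to that group, to $I^+(x)$, or to $I^-(x')$. By Lemma 2(ii), these columns have spread at most $2T+1$, which gives (b). It therefore suffices to sum over narrow tables.

*Tokens.* Fix a narrow $M$ and create $M_{IJ}$ tokens of each type $(I,J)$. Independently for each row group, match its tokens uniformly to its items. Independently for each column group, match its tokens uniformly to its positions. This produces a uniform bijection among those with table $M$. Their total weight is thus

$$\frac{\prod_I\bar\lambda_I!\prod_J\bar\mu_J!}{\prod_{I,J}M_{IJ}!}\ \mathbb E\,e^{-\beta K}.\tag{8}$$

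The sum of (8) over all tables $M$ is $Z\prod_j\mu_j!$.

A pair of tokens *uses* a composite group if both tokens belong to it. The pair is *coupled* if it uses some group. The penalty of an uncoupled pair is determined by its two types. Charge it to the earlier of their column groups. The total charged to $J$ depends only on $y^{J-1}$ and $y^J$. The factorials $M_{IJ}!$ and the top-$k$ correction also depend only on consecutive vectors.

The remaining factor in (8) is $f_M(1)$, where

$$f_M(z)=\mathbb E\exp\Big(-z\beta\sum_{\alpha\text{ coupled}}K_\alpha\Big)$$

and $K_\alpha$ is the penalty of the pair $\alpha$.

*Interpolation.* Take one variable for each token in each composite group. The penalty $K_\alpha$ depends only on the variables of its two tokens in the groups it uses, so on at most four variables. Each variable occurs in at most $b$ penalties. Lemma 4 with $\eta=2\beta$ and $\Delta=b$ shows that $f_M(z)\ne0$ for $|z|\le2$.

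There are at most $nb$ coupled pairs, so $\operatorname{Re}\ln f_M\le n$ on this disk. Also $\ln f_M(0)=0$. By Carathéodory's coefficient inequality, the $k$th Taylor coefficient of $\ln f_M$ has modulus at most $2n2^{-k}$. With $\ell=\lceil\log_2(2n/\delta)\rceil$, it follows that $\ln f_M(1)$ is within $\delta$ of

$$\sum_{k=1}^{\ell}\frac{(-\beta)^k}{k!}\sum_{\alpha_1,\dots,\alpha_k\text{ coupled}}\operatorname{cum}(K_{\alpha_1},\dots,K_{\alpha_k}).\tag{9}$$

Here $\operatorname{cum}$ is the joint cumulant. Each cumulant involves at most $4\ell$ variables and can be computed by enumeration in time $(n\ell)^{O(\ell)}$. It depends only on the tokens involved, since a uniform matching restricts to a uniform injection.

*Locality.* Join two pairs if they use a common group. Different groups are independent, so a cumulant in (9) vanishes unless its pairs are connected.

Define the *home* of a composite column group to be its index. The home of a composite row group $I$ is the first $J$ with $M_{IJ}>0$. If one pair uses two groups, their homes differ by less than $w$, by (b). The homes of all groups used by a connected tuple therefore differ by at most $\ell w$. Charge the tuple to its largest home.

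The total charged to $J$ is determined by $y^{J-\ell w-1},\dots,y^{J+w}$, with the indices clipped to their range. Indeed, these vectors identify the composite groups with homes in $[J-\ell w,J]$. By (b), they give all tokens of these groups outside the last column, and the remaining tokens lie in the last column.

*The dynamic program.* We have approximated (8), within a factor $e^{\pm\delta}$, by a product of positive factors that each depend on $O(\ell w)$ consecutive vectors. Condition (b) is equally local: for composite $I$ and $J$ not last, it requires $M_{IJ}=0$ whenever $y^{J-w}_I>0$. Condition (a) leaves at most $(n+1)^{w+2}$ choices for each vector. A dynamic program that remembers $O(\ell w)$ vectors thus sums the approximate weights in time

$$\exp\big(O(\ell w^2\log n)\big)=\exp\big(O(\log^4(n/\delta))\big).$$

To sample, first draw $M$ from this program. Then assign the variables one at a time. Their conditional probabilities are ratios of sums $Z_\xi$. Lemma 4 and the coefficient bound hold after any partial assignment. So (9), with conditional cumulants and $\delta/n$ in place of $\delta$, gives each probability to relative error $O(\delta/n)$. There are at most $2n$ variables. Finally, match the noncomposite groups uniformly, since their matchings do not affect $K$. The total variation error is $O(\delta)$. $\square$

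## C Proofs for Section 4

### C.1 Proof of Lemma 6

*Proof.* Exact cover by three-element sets is NP-complete when every element lies in exactly three sets [10]. Given an instance on $q$ elements, label them $q+1,\dots,2q$. For each set $S$, let $d(S)=\sum_{e\in S}e>2q$.

We build the network in rounds. In each round, the current list of arcs is divided into consecutive blocks. Each block enters a new node, and the arcs leaving these nodes form the next list. Number the nodes and arcs by round, and from left to right within a round. This gives a queue network.

To *copy* an arc is to pass it through its own node, with one outgoing arc of the same capacity. Supplies are zero unless specified. The main rounds are as follows.

1. For each $S$, create a node of supply $d(S)$ with two outgoing arcs of capacity $d(S)$, called the *choice* arc and the *spare* arc.
2. Send each choice arc into a node with three outgoing arcs, whose capacities are the elements of $S$. Copy the spare arcs.
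3. Sort the list by capacity using bubble sort. Each step is a round. Two adjacent arcs of capacities $d>d'$ enter a node whose outgoing capacities are $d',d$, and all other arcs are copied.
4. For each element $e$, send its three arcs into a sink of supply $-e$. Send all spare arcs into one sink of supply $-2\sum_ee$.

Between consecutive main rounds, insert $R=2+\sum_{v\text{ main}}\alpha_v^2$ rounds that only copy. Their nodes are the relays. Every arc now lies on a path of $R+1$ arcs through relays. By (3), the arcs of this path carry equal flow, at most their capacity.

A flow always exists: fill the spare arcs to $2/3$ of capacity and the other arcs to $1/3$.

Call a flow *all-or-nothing* if every $x_g$ is $0$ or $d_g$. An exact cover gives such a flow by filling the choice arcs of its sets and the spare arcs of the other sets. This flow is integral and has $\Psi\le0$.

Conversely, consider an all-or-nothing flow. In round 2, the three outgoing arcs of a set are all full or all empty. A sorting node preserves the flow at each capacity, because $0,d',d,d+d'$ are distinct. The sink of each element receives exactly one full arc. So the full choice arcs form an exact cover.

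Suppose there is no exact cover. The equations (3) define a bipartite transportation polytope with integer margins, and $\Psi$ is concave. Its minimum is therefore attained at an integer flow. That flow is not all-or-nothing, so $x_g(d_g-x_g)\ge1$ along some path of $R+1$ arcs. All terms in the first two sums of $\Psi$ are nonnegative, and $u_v\le\alpha_v$. Since $3p-1>p>1/2$,

$$\Psi\ge(3p-1)R-p\sum_{v\text{ main}}\alpha_v^2\ge1.\qquad\square$$

### C.2 Proof of Lemma 7

*Proof.* Let $V$ be the mass of $X$ in $\{\text{row}\ge A_g,\ \text{column}\le C_g\}$. The rows before $A_g$ contribute to the columns up to $C_g$ a total of

$$\sum_{j<C_g}\mu_j+H_g-(H_g-x_g)-V.$$

Their remaining mass, which lies in later columns, is $F_g-x_g+V$. Adding the mass in later rows and earlier columns, the total inverted with wall $g$ is $F_g-x_g+Y_g$. No two walls are inverted. Hence

$$E(N)=E(X)+\sum_g\big[(H_g-x_g)(F_g-x_g+Y_g)-p(H_g-x_g)^2\big],$$

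and expanding gives the claim. $\square$

### C.3 Proof of Lemma 8

*Proof.* Implied constants depend only on $p$. Let $N$ be a minimizer. We first bound its mass outside the wall cells.

The total mass is $O(B^2H)$. Formula (1) is a sum over pairs of cells, and a pair of wall cells has no penalty. Thus $K(N)\le K(N^\circ)=O(B^3H)$. For a wall row $i$, (1) gives

$$\lambda_i\big(\lambda_i-\max_jN_{ij}\big)\le\lambda_i^2-\sum_jN_{ij}^2\le2K(N)/p.$$

So all but $O(B^3)$ of its mass lies in one cell. The same is true of each wall column.

Call a cell *heavy* if its mass exceeds $H/2$. For large $c$, each wall row and wall column has exactly one heavy cell. The other rows and columns have none, since their sums are at most $B$. Two inverted heavy cells would give $K(N)>H^2/4$, which is impossible. The heavy cells therefore match the wall rows to the wall columns in order, and so they are the walls.

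It follows that $X$ has mass $O(B^4)$. The polynomial $G$ has quadratic coefficients $O(1)$, and linear coefficients $O(B)$ because $|F_g|\le B$. Its partial derivatives at $X$ are thus $O(B^4)$.

Suppose $N$ is positive on a bad cell. The matrix $N^\circ-N$ has zero row and column sums and is negative at that cell. Viewed as a circulation between rows and columns, it contains a simple cycle through the cell, with alternating signs and at most $B$ cells.

Move $N$ slightly along this cycle, in the direction of $N^\circ$. The cells that decrease are positive in $N$. The cells that increase are positive in $N^\circ$, so they are neither forbidden nor bad. The table stays permitted. By Lemma 7 and (ii), the derivative of $E$ is at most $-H/B+O(B^5)$. This is negative for large $c$, a contradiction. $\square$

### C.4 Proof of Theorem 9

*Proof.* Take a network from Lemma 6. Empty rows and columns are allowed during the construction and deleted at the end.

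*Step 1: a wall for each arc.* Process the nodes in order. For node $v$:

- append a row $A_g$ for each incoming arc, in order, followed by a row $Q_v$ of sum $\alpha_v+\sigma_v$;
- append a column $P_v$ of sum $\alpha_v$, followed by a column $C_g$ for each outgoing arc, in order.

A flow exists, so these sums are nonnegative and $\sum_v\sigma_v=0$. Since heads and tails are nondecreasing, the cells $(A_g,C_g)$ increase in both coordinates. Make them walls of sizes

$$H_g=\frac{L\,(h(g)-t(g))+\kappa_g}{\theta},\qquad \kappa_g=F_g+(3p-1)d_g-p\,d_g\,\mathbf 1[h(g)\text{ is a relay}].$$

This definition is not circular, because $F_g$ does not depend on the wall sizes. The integer $L\ge2\max_g|\kappa_g|$ is chosen below.

For a cell $e$, let $\operatorname{gap}(e)$ be the node of its row minus the node of its column. Forbid the quadrants

$$\{\text{row}<Q_v,\ \text{column}>P_v\}\ \ (v\le\nu),\qquad\{\text{row}\le Q_v,\ \text{column}\ge P_{v+1}\}\ \ (v<\nu).\tag{10}$$

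All remaining cells have nonnegative gap. Those with gap zero are exactly $(A_g,P_{h(g)})$, $(Q_v,P_v)$, and $(Q_{t(g)},C_g)$. Declare the non-wall cells of positive gap bad.

A permitted table vanishing on the bad cells has entries $x_g$, $u_v$, and $x_g$ in these three kinds of cells, and its margin constraints are (3). When $L$ is large enough that $H_g\ge d_g$, such tables correspond exactly to flows. Any flow provides $N^\circ$.

The sum $\sum_e\operatorname{gap}(e)N_e$ is fixed by the margins. Separating its wall terms gives

$$\sum_g(h(g)-t(g))\,x_g=\mathrm{const}+\sum_e\operatorname{gap}(e)X_e.$$

Consequently

$$\sum_gH_g(\theta x_g+Y_g)=\mathrm{const}+L\sum_e\operatorname{gap}(e)X_e+\sum_g\kappa_gx_g+\sum_gH_gY_g.\tag{11}$$

Every cell counted by $Y_g$ has gap at least $h(g)-t(g)>0$. Write $x_g$ as the mass of $X$ in row $A_g$. Then the coefficient in (11) is at least $L/2$ on bad cells, and has modulus at most $\max_g|\kappa_g|$ on cells of gap zero.

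Put $H=L/(2\theta)$, so that every $H_g$ lies in $[H,4\nu H]$. The hypotheses of Lemma 8 hold with a polynomially bounded $B\ge1/\theta$ independent of $L$, once $L$ is a sufficiently large polynomial. Hence the minimum over permitted tables is attained at a flow.

For a flow, $\operatorname{inv}(X)=0$ and every $Y_g=0$. Lemma 7 and (11) give

$$E(N)=\mathrm{const}+\sum_g\big[(1-3p)x_g^2+(\kappa_g-F_g)x_g\big]-p\sum_vu_v^2=\mathrm{const}'+\Psi.$$

The last equality uses $\alpha_v=d_g$ and $u_v=d_g-x_g$ at a relay $v=h(g)$.

*Step 2: a wall for each forbidden quadrant.* List the quadrants (10) by increasing $v$, taking the first kind before the second. Their corners are nondecreasing in both coordinates. At each corner, insert a new row and a new column, both of integer sum $H'$. Follow the listed order when insertion points coincide.

The new cells at the corners form a family of walls. Apply Lemmas 7 and 8 to this family alone, with rows and columns interchanged and with no forbidden cells. An old cell is now counted by some $Y_g$ exactly when it lies in (10).

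Declare those cells bad, along with all non-wall cells of the new rows and columns. Write each $x_g$ as the average of its row and column expressions. Then $\sum_gH'(\theta x_g+Y_g)$ has coefficient at least $H'\min\{\theta/2,1\}$ on bad cells and zero elsewhere. A permitted table from Step 1, together with full new walls, provides $N^\circ$. So Lemma 8 applies for a polynomially bounded $H'$.

Every minimizer therefore has full new walls and avoids (10). On such tables, Lemma 7 shows that $E$ is a constant plus its value on the old table.

We have constructed polynomially bounded margins and a computable number $K_0$ such that the minimum of (1) over all real tables is $K_0+\min\Psi$. Moreover, each flow gives a table of value $K_0+\Psi$.

*Step 3: integrality and the gap.* The margins, and the tables of integer flows, have a common denominator that depends only on $p$. Multiply all margins by a multiple $m$ of this denominator, and put $K^*=m^2K_0$. Formula (1) is homogeneous of degree two, and every integer table is the table of a ranking. By Lemma 6, it is NP-hard to distinguish $\min K\le K^*$ from $\min K\ge K^*+m^2$.

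Finally, append a bucket of size one to both shapes. The top-$k$ correction then vanishes, since $N_{rs}\in\{0,1\}$. The minimum does not increase, because the new item can be placed last. It decreases by at most $O(n)$, because one exchange puts the new item last in any ranking.

Now $n=mn_0+1$, where $n_0$ is polynomially bounded. Taking $m$ to be a large enough polynomial makes the gap $m^2-O(n)$ exceed $n^{2-\epsilon}$. $\square$

### C.5 Proof of Corollary 10

*Proof.* We may assume $\epsilon<1$ and that $n$ is large. Apply Theorem 9 with gap $\Gamma=n^{2-\epsilon/2}$. There are at most $n^n$ rankings.

In the first case, $Z\ge e^{-\beta K^*}$. In the second, $Z\le n^ne^{-\beta(K^*+\Gamma)}$. Since $\beta\Gamma-n\ln n>2n^{2-\epsilon}$, an approximation within a factor $\exp(n^{2-\epsilon})$ distinguishes them.

In the first case, a sample from $\mathcal M$ has $K\le K^*+\Gamma$ with probability at least $1-n^ne^{-\beta\Gamma}=1-o(1)$. In the second case, no ranking of shape $\mu$ does. Testing this inequality on the output of an approximate sampler gives a polynomial-time algorithm with one-sided error and success probability $2/3-o(1)$. This implies $\mathrm{NP}=\mathrm{RP}$. $\square$
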